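# Minimax Risk of Network Experiments Under Arbitrary Neighborhood Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

In a randomized experiment on a network, treating one unit can change the outcomes of its neighbors. When this interference is otherwise unrestricted, it has remained open which features of the network determine the best attainable mean squared error. We answer this question in two parts. First, for every network, the minimax risk over all designs and estimators equals, up to a factor of $\pi/2$, the value of a max-min problem for a Gaussian conditional variance. Second, no efficiently computable graph parameter can replace this value. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the minimax risk for the direct or the global effect on $n$ units cannot be approximated within $n^{1/2-\varepsilon}$ in polynomial time, and no efficient design comes within that factor of it. Under second-moment restrictions the exponent $1/2$ is tight. We also construct $d$-regular networks with minimax risks of order $\sqrt d/n$ for the direct effect and $d/n$ for the global effect, where the known spectral guarantees are $d/n$ and $d^2/n$. On Erdős–Rényi networks, the two risks are of order $d/(n\log d)$ and $d^2/(n\log d)$, and an efficient design attains both.

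## 1 Introduction

Randomized experiments are the standard way to evaluate a recommendation algorithm, a pricing rule or a health intervention. On social platforms and in marketplaces the units interact, so the outcome of one unit can depend on the treatments of others (Hudgens and Halloran, 2008; Aronow and Samii, 2017). The accuracy of the experiment then depends strongly on how the randomization is adapted to the network (Ugander et al., 2013).

Theoretical work on this problem uses two kinds of models. a) *Structured interference*: outcomes depend on the neighbors through a treated fraction (Li and Wager, 2022) or a low-order polynomial (Cortez-Rodriguez et al., 2023). b) *Arbitrary neighborhood interference*: the outcome of a unit is any function of the treatments in its neighborhood. The second model requires knowledge of the network only, and it is the subject of this paper.

For this model, Kandiros et al. (2024) introduced the conflict graph, which records the potential outcomes that cannot be observed together. Their design has mean squared error $O(\lambda/n)$, where $\lambda$ is the largest eigenvalue of the conflict graph. Kandiros, Harshaw and Sävje (2026) showed that the minimax risk is a function of the conflict graph and bounded it from both sides. They identify as the central question which aspects of that graph determine the minimax rate. Karwa and Airoldi (2026) also study minimax designs and estimators. In their analysis of threshold exposures, they leave open whether any family of $d$-regular graphs has minimax risk of order $\sqrt d/n$.

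Three difficulties stand in the way of a full answer. (1) Nonlinear estimators: a lower bound must hold against every estimator and every design. (2) Dependent sampling: a good design must observe many outcomes, and the observed set must also be representative of the population. (3) Computation: the observable sets are the independent sets of a graph, so even a correct formula might be impossible to evaluate.

**Our contributions.** We determine the minimax risk on every network up to the factor $\pi/2$ (Theorem 1). Linear estimators suffice, and signs of Gaussian vectors are nearly least favorable. We then use this formula to obtain three results.

(1) *Degrees and the top eigenvalue do not determine the rate.* Degree information confines $n$ times the risk to an interval of the form $[\kappa,\kappa^2]$, up to constants (Theorem 2). Both ends are attained by regular networks, for the direct effect and for the global effect (Theorem 3). In particular, regular families with risk of order $\sqrt d/n$ exist, also for threshold exposures.

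(2) *Exact rates on random networks.* On Erdős–Rényi networks the minimax risk is smaller than $\lambda/n$ by exactly the order $\log d$, and a polynomial-time design attains it (Theorem 4).

(3) *The quadratic gap cannot be closed efficiently.* Under second-moment restrictions, the degree bounds approximate the risk within $O(\sqrt n)$. Improving this to $n^{1/2-\varepsilon}$ is NP-hard under randomized reductions, both for computing the risk and for running a design (Theorem 5).

Section 2 defines the model and gives the formula for the minimax risk. Section 3 describes three designs, Section 4 states the remaining theorems, and Section 5 lists open directions. All proofs are in the Supplementary Material.

## 2 Model and Notations

### 2.1 Basic Notations

The network is a simple undirected graph $G$ on $[n]=\{1,\dots,n\}$ with adjacency matrix $A$. The closed neighborhood $N[i]$ consists of $i$ and its neighbors. The graph $G^2$ joins distinct units at distance at most two. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_U$ for the indicator of a set $U$, and $J=\mathbf 1\mathbf 1^\top$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise, and $a\asymp b$ means $cb\le a\le Cb$.

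### 2.2 Network Experiment Model

An assignment is a vector $z\in\{0,1\}^n$. Unit $i$ has a deterministic potential outcome $Y_i(z)$ that depends on $z$ only through $z_{N[i]}$. A *contrast* specifies two distinct configurations $e_{i1},e_{i0}\in\{0,1\}^{N[i]}$ for each unit, and the estimand is
$$\tau=\frac1n\sum_{i=1}^n\{Y_i(e_{i1})-Y_i(e_{i0})\}.$$
In the two main examples, $e_{i0}$ leaves all of $N[i]$ untreated. For the *direct effect* (DIR), $e_{i1}$ treats $i$ alone. For the *global average treatment effect* (GATE), $e_{i1}$ treats all of $N[i]$.

Let $V=[n]\times\{0,1\}$, and call the second coordinate the *arm*. Put $y_{(i,1)}=Y_i(e_{i1})$ and $y_{(i,0)}=-Y_i(e_{i0})$, so that $\tau=\mathbf 1^\top y/n$. An assignment $z$ reveals the coordinates of $y$ in
$$S(z)=\{(i,k):z_{N[i]}=e_{ik}\}.$$
A set $S\subseteq V$ is *observable* if $S\subseteq S(z)$ for some $z$. The *conflict graph* $H$ on $V$ joins $(i,k)$ and $(j,l)$ when $e_{ik}$ and $e_{jl}$ disagree somewhere on $N[i]\cap N[j]$. Partial assignments that agree pairwise have a common extension. Hence the observable sets are exactly the independent sets of $H$.

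We also consider one model outside this scheme. For an integer $\theta\ge1$, suppose that $Y_i$ depends only on $z_i$ and on whether at least $\theta$ neighbors are treated. The *threshold effect* (THR) compares "treated, with at least $\theta$ treated neighbors" (arm 1) with "treated, with fewer than $\theta$" (arm 0). The vector $y$, the sets $S(z)$ and observability are defined in the same way.

For $r\in[2,\infty)$, let
$$\mathcal Y_r=\Big\{y\in\mathbb R^V:\ \frac1n\sum_i|y_{(i,k)}|^r\le1\ \text{ for }k=0,1\Big\},$$
and let $\mathcal Y_\infty=[-1,1]^V$. All other potential outcomes are unrestricted. Bounding them would change nothing, because our estimators ignore them and our lower bounds set them to zero.

A *design* is a distribution of $z$. An *estimator* is any function of $z$ and the observed outcomes. It may also use the random seed of the design, which by Jensen's inequality gives no advantage. The *minimax risk* is
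$$R_r=\inf_{\text{design},\ \hat\tau}\ \sup_{y\in\mathcal Y_r}\mathbb E(\hat\tau-\tau)^2 .$$
We have $R_\infty\le R_r\le R_2$. Thus a lower bound for $r=\infty$ and an upper bound for $r=2$ cover every $r$.

### 2.3 A Formula for the Minimax Risk

For a positive semi-definite matrix $\Sigma$ indexed by $V$ and a set $S\subseteq V$, define
$$\Phi(\Sigma,S)=\frac1{n^2}\min_{\operatorname{supp}w\subseteq S}(w-\mathbf 1)^\top\Sigma\,(w-\mathbf 1).$$
This is the conditional variance of $\mathbf 1^\top g/n$ given $g_S$, where $g\sim N(0,\Sigma)$. Let $\mathcal K_r$ be the set of $\Sigma\succeq0$ whose vector of standard deviations $(\Sigma_{vv}^{1/2})_{v\in V}$ lies in $\mathcal Y_r$. Finally, set
$$\Phi_r=\max_{\Sigma\in\mathcal K_r}\ \min_{S\text{ observable}}\Phi(\Sigma,S).$$

**Theorem 1 (Minimax risk on every network).** *For every network, every contrast or threshold effect, and every $r\in[2,\infty]$,*
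$$\frac2\pi\,\Phi_r\le R_r\le\Phi_r .$$
*The upper bound holds even if only estimators linear in the outcomes are allowed. Moreover, for every design, every estimator and every $\Sigma\in\mathcal K_r$,*
$$\sup_{y\in\mathcal Y_r}\mathbb E(\hat\tau-\tau)^2\ge\frac2\pi\,\mathbb E\,\Phi(\Sigma,S(z)).\tag{1}$$

**Remark 1.** The constant comes from rounding a Gaussian vector to its signs, as in Nesterov (1998). Chen, Valiant and Valiant (2020) use the same semidefinite relaxation to approximate the best linear estimator for a fixed sampling distribution. Here the design is optimized as well, and the rounded prior is shown to defeat all estimators. Near-optimality of linear estimators is classical in Gaussian sequence models (Donoho, Liu and MacGibbon, 1990).

## 3 Design Algorithms

### 3.1 Weighted Designs

Each of our procedures draws a random weight vector $w\in\mathbb R^V$ with observable support. It then chooses $z$ with $\operatorname{supp}w\subseteq S(z)$ and reports $\hat\tau=w^\top y/n$. Define the *dispersion* of a random vector by
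$$\psi(w)=\big\|\mathbb E(w-\mathbf 1)(w-\mathbf 1)^\top\big\|.$$
Since $\|y\|^2\le2n$ on $\mathcal Y_2$, the risk of the procedure is at most $2\psi(w)/n$.

It is often simpler to select units first and arms afterwards. Let $F=G$ for DIR and $F=G^2$ for GATE. Distinct units that are not adjacent in $F$ have no conflicts in either arm. Given weights $w\in\mathbb R^n$ supported on an independent set of $F$, we send each selected unit to a uniformly random arm and double its weight. Lemma S.3 shows that this gives
$$R_2\le12\{2\psi(w)+1\}/n.\tag{2}$$

### 3.2 A Design for Arbitrary Networks

Let $\kappa\ge1$ be the largest integer such that at least $\kappa$ vertices of $H$ have degree at least $\kappa^2$. Our baseline is a simplified version of the design of Kandiros et al. (2024), applied after removing a few vertices.

> **Algorithm 1 (Trimmed marking).**
>
> **Step 1.** Discard the vertices of $H$ of degree at least $(\kappa+1)^2$.
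>
> **Step 2.** Mark each remaining vertex independently with probability $(\kappa+1)^{-2}$. Select the marked vertices that have no marked neighbor.
>
> **Output:** $w_v=1/\mathbb P(v\text{ is selected})$ for selected $v$, and $w_v=0$ otherwise.

### 3.3 A Design Based on Lines

Let $q\equiv1\pmod4$ be prime. Suppose that the units are the points of $\mathbb F_q^2$, and that every line whose slope is a non-square is independent in $F$. We then use a form of pairwise independent sampling (Chor and Goldreich, 1989).

> **Algorithm 2 (Line design).**
>
> **Step 1.** Draw a line $\ell$ uniformly among the lines of non-square slope.
>
> **Output:** $w=q\,\mathbf 1_\ell$.

### 3.4 A Design for Random Networks

On a pseudo-random graph of degree $D$, greedy selection finds independent sets larger than $n/D$ by a logarithmic factor (Alon, Krivelevich and Sudakov, 1999). An experiment also needs the selected set to be representative. We achieve this by raising the weights of surviving units so that each weight is a martingale. This device comes from the semi-random coloring method of Johansson (1996).

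> **Algorithm 3 (Reweighted greedy design).**
>
> **Input:** the adjacency matrix $A_F$ of $F$, and parameters $D$ and $\delta$.
>
> **Step 1.** Set $a=\mathbf 1\in\mathbb R^n$ and $K=\lfloor n\log(1/\delta)/(60D)\rfloor$.
>
> **Step 2.** For $j=1,\dots,K$: stop if $\mathbf 1^\top a<n/2$ or $\max_v(A_Fa)_v>3D$. Otherwise put $\mu=a/\mathbf 1^\top a$, draw $u_j\sim\mu$, and update
> $$a_v\leftarrow a_v\,\frac{1-(A_F)_{u_jv}}{1-(A_F\mu)_v}\qquad(v\in[n]).$$
>
> **Output:** $w=(n/K)\sum_j\mathbf 1_{\{u_j\}}$, summed over the draws made.

Each draw sets the weights of its neighbors to zero, so the support of $w$ is independent in $F$.

## 4 Theoretical Analysis

### 4.1 Technical Conditions

Theorems 2 and 3 are unconditional. Theorems 4 and 5 use the following conditions, in which $\varepsilon_0>0$ is fixed.

- **(C1) (Random network, direct effect)** Edges are present independently with probability $d/n$, where $(\log n)^6\le d\le n^{1-\varepsilon_0}$.
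- **(C2) (Random network, global effect)** The same holds with $(\log n)^6\le d\le n^{1/2-\varepsilon_0}$.
- **(C3) (Complexity)** $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

The lower limit on $d$ makes all degrees concentrate. The upper limits keep the graph $F$ sparse. Condition (C3) says that NP-complete problems have no randomized polynomial-time algorithm.

We first record what degrees alone imply.

**Theorem 2 (Degree bounds).**

*(a) For every network and contrast,*
$$\frac{\kappa}{\pi n}\le R_2\le\frac{46\kappa^2}{n},$$
*and Algorithm 1 achieves the upper bound.*

*(b) If $G$ is $d$-regular with $d\ge2$, then for every $r\in[2,\infty]$,*
$$\frac{c\sqrt d}{n}\le R_r^{\rm DIR}\le\frac{Cd}{n},\qquad \frac{cd}{n}\le R_r^{\rm GATE}\le\frac{Cd^2}{n}.$$
*If $d\ge2\theta^2$, then also $R_r^{\rm THR}\ge c\sqrt d/n$.*

We claim no priority for the orders in Theorem 2. Bounds through the conflict graph and through degrees are the subject of Kandiros et al. (2024), Kandiros, Harshaw and Sävje (2026), and Karwa and Airoldi (2026). The theorem serves as the benchmark for what follows, and Theorem 1 makes its proof short.

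The priors in that proof sum independent noise over neighborhoods and divide by the square root of the degree. This is the normalization of Wang et al. (2025) for network convolutional features. It keeps the variance of each outcome bounded, while each noise variable enters the population total with a coefficient of order $\sqrt d$.

### 4.2 Minimax Rates on Regular and Random Networks

Let $q\equiv1\pmod4$ be prime. Let $N_q$ be the graph on $\mathbb F_q^2$ in which two distinct points are adjacent unless the line through them has non-square slope. Let $P_q$ be the Paley graph on $\mathbb F_q$, in which two elements are adjacent when they differ by a nonzero square. We write $K_b$ for the complete graph and $\square$ for the Cartesian product.

**Theorem 3 (Both ends are attained).** *Let $G$ consist of one or more disjoint copies of a graph in the table below. Then $G$ is $d$-regular and has the stated minimax rate for every $r\in[2,\infty]$. In the last row the constants depend on $\theta$.*

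| Estimand | Component | $d$ | Order of $R_r$ |
|---|---|---|---|
| DIR | $N_q$ | $(q-1)(q+3)/2$ | $\sqrt d/n$ |
| DIR | $K_{d+1}$ | any $d\ge2$ | $d/n$ |
| GATE | $P_q\,\square\,P_q$ | $q-1$ | $d/n$ |
| GATE | $K_{(q+1)/2}\,\square\,K_{(q+1)/2}$ | $q-1$ | $d^2/n$ |
| THR | $N_q$ with each vertex replaced by a clique of size $\theta+1$ and each edge by a complete bipartite graph, $q\ge2\theta$ | $(\theta+1)(q-1)(q+3)/2+\theta$ | $\sqrt d/n$ |

The first and last rows show that regular families with risk of order $\sqrt d/n$ exist, which answers the question of Karwa and Airoldi (2026).

The two GATE rows have the same degree. Their conflict graphs are both regular of degree $(1+o(1))d^2/4$, so their top eigenvalues agree asymptotically. Their minimax risks nevertheless differ by a factor of order $d$. The Paley product works because its neighborhoods determine only about half of the directions of the plane, as in the extremal examples of Rédei and Megyesi (see Rédei, 1973).

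These networks are highly structured. Typical networks lie near the upper end of the interval, but do not reach it.

**Theorem 4 (Erdős–Rényi networks).** *With probability tending to one, simultaneously for all $r\in[2,\infty]$,*
$$R_r^{\rm DIR}\asymp\frac{d}{n\log d}\ \text{ under (C1)},\qquad R_r^{\rm GATE}\asymp\frac{d^2}{n\log d}\ \text{ under (C2)}.$$
*The constants depend only on $\varepsilon_0$. Algorithm 3, followed by the random choice of arms, attains both rates.*

### 4.3 Computational Limits

Since $\kappa^2\le2n$, Theorem 2(a) determines $R_2$ within a factor $O(\sqrt n)$ in polynomial time. Algorithm 1 is within the same factor of optimal on every network. Our last theorem shows that the exponent cannot be improved.

**Theorem 5 (Tight inapproximability).** *Assume (C3). Fix $\varepsilon\in(0,1/2)$, $r\in[2,\infty]$, and the estimand DIR or GATE. No randomized polynomial-time algorithm performs either of the following tasks on all sufficiently large networks.*

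*(a) Output, with probability at least $2/3$, a number between $R_r$ and $n^{1/2-\varepsilon}R_r$.*

*(b) Draw an assignment from a design that, together with some estimator, has worst-case risk at most $n^{1/2-\varepsilon}R_r$ over $\mathcal Y_r$.*

Part (a) rules out any characterization of the minimax rate by a polynomial-time computable function of the network, including those built from degrees, eigenvalues or semidefinite programs of polynomial size. Part (b) places no computational restriction on the estimator, so the difficulty lies in the randomization itself.

The reduction is from 3-colorability and does not use the PCP theorem. It places independent random structures on the lines of a finite geometry, a technique from Ramsey theory (Dudek and Rödl, 2011; Mattheus and Verstraete, 2024).

## 5 Concluding Remarks

We have determined the minimax risk of a network experiment up to the factor $\pi/2$. Under second-moment restrictions, $n^{1/2+o(1)}$ is the best factor within which it can be computed or attained efficiently. Structured networks can allow far better experiments than their degrees suggest, while random networks allow a logarithmic gain.

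Three questions remain. First, Theorem 5 holds for every $r$, but we prove the matching $O(\sqrt n)$ approximation only for $r=2$. Second, Theorem 4 does not cover bounded degrees or the densest regimes. Third, hardness is a worst-case statement, and constant-factor designs may exist for natural classes such as geometric networks. Theorem 1 reduces that question to one about Gaussian conditional variances.

---

# Supplementary Material

## S.1 Notation

| Notation | Description |
|---|---|
| $V$, $H$ | the $2n$ unit–arm pairs and their conflict graph |
| $S(z)$ | the pairs revealed by the assignment $z$ |
| $F$ | $G$ for DIR and $G^2$ for GATE |
| $\Phi(\Sigma,S)$ | variance of $\mathbf 1^\top g/n$ given $g_S$, for $g\sim N(0,\Sigma)$ |
| $\psi(w)$ | the dispersion $\Vert\mathbb E(w-\mathbf 1)(w-\mathbf 1)^\top\Vert$ |
| $\xi$, $x$, $x'$, with any subscripts | independent standard Gaussian variables or vectors |

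## S.2 Auxiliary Lemmas

Lemma S.1 quotes two concentration inequalities. Lemma S.2 supplies a prior for the lower bounds, and Lemma S.3 turns weight vectors into designs. Lemmas S.4 to S.6 bound dispersions. Lemmas S.2 to S.6 are proved in Section S.4.

**Lemma S.1.** *(i) (Matrix Bernstein; Tropp, 2012, Theorem 1.6.) Let $X_j$ be independent, centered $d_1\times d_2$ matrices with $\|X_j\|\le b$. Suppose that $\|\sum_j\mathbb EX_jX_j^\top\|$ and $\|\sum_j\mathbb EX_j^\top X_j\|$ are at most $\sigma^2$. Then*
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big\{-\frac{t^2}{2(\sigma^2+bt/3)}\Big\}.$$

*(ii) (Freedman; Tropp, 2011, Theorem 1.1.) Suppose that a real martingale starts at zero, has increments bounded above by $b$, and has conditional variances summing to at most $\sigma^2$. Then it ever reaches $t>0$ with probability at most $\exp\{-t^2/(2(\sigma^2+bt/3))\}$.*

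**Lemma S.2 (Coverage).** *(i) If $b\in\mathbb R^U$ equals $-1$ outside a set of size $s$, then*
$$(\mathbf 1^\top b)^2+\|b\|^2\ge\frac{(|U|-s)^2}{s+1}.$$

*(ii) For disjoint sets $U_1,U_2,\ldots\subseteq V$, called cells, there is $\Sigma\in\mathcal K_\infty$ such that for every $S\subseteq V$,*
$$\Phi(\Sigma,S)\ge\frac1{2n^2}\sum_j\frac{(|U_j|-s_j)^2}{s_j+1},\qquad s_j=|S\cap U_j|.$$

**Lemma S.3 (Thinning).** *(i) A concatenation of $Z$ random vectors, each of dispersion at most $t$, has dispersion at most $Zt$. If the vectors are independent and have mean $\mathbf 1$, it has dispersion at most $t$.*

*(ii) Let $w\in\mathbb R^V$ be random. Suppose that, outside an event of probability $\varphi$, its support is covered by disjoint, possibly random blocks of size at most $Z$, and that every subset of the support with at most one element per block is observable. Then*
$$R_2\le6Z\{\psi(w)+1\}/n+4\varphi .$$

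Inequality (2) follows by copying a unit-level vector to both arms and taking the blocks $\{(i,0),(i,1)\}$.

**Lemma S.4 (Line design).** *The output of Algorithm 2 has mean $\mathbf 1$ and dispersion at most $3q$.*

**Lemma S.5 (Randomly weighted lines).** *Let $M$ be the $L\times L$ incidence matrix of a projective plane of order $q$, or its transpose, where $L=q^2+q+1$ and $q$ is large. Let $B$ have independent entries in $[0,12]$ with $\mathbb EB=M$. With probability at least $1-q^{-3}$, the row sums $b_u$ of $B$ are positive and the following holds. For a uniformly random column $\ell$, the vector $w_u=LB_{u\ell}/b_u$ has mean $\mathbf 1$ and dispersion at most $Cq\log q$.*

**Lemma S.6 (Reweighted greedy design).** *Let $n$ be large and $D\ge1$. Suppose that $F$ has maximum degree at most $2D$, and that*
$$\|A_F-(D/n)J\|\le\delta D,\qquad D/n\le\delta\le(\log n)^{-2}.$$
*Then the output of Algorithm 3 has dispersion at most $CD/\log(1/\delta)$.*

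## S.3 Proof of Theorems

### S.3.1 Proof of Theorem 1

The upper bound follows from duality, and the lower bound from rounding a Gaussian prior.

**Step 1: Upper bound.** Let $\mathcal C$ be the convex hull of the matrices $(w-\mathbf 1)(w-\mathbf 1)^\top$ over all $w$ with observable support. Each $Q\in\mathcal C$ corresponds to a weighted design, whose risk at $y$ is $n^{-2}\operatorname{tr}(Qyy^\top)$. If $y\in\mathcal Y_r$, then $yy^\top\in\mathcal K_r$.

The set $\mathcal K_r$ is compact, and it is convex because $r\ge2$. For a bilinear function on two convex sets, one of which is compact, infimum and supremum can be exchanged (Sion, 1958). Hence
$$R_r\le\inf_{Q\in\mathcal C}\max_{\Sigma\in\mathcal K_r}\frac{\operatorname{tr}(Q\Sigma)}{n^2}=\max_{\Sigma\in\mathcal K_r}\inf_{Q\in\mathcal C}\frac{\operatorname{tr}(Q\Sigma)}{n^2}=\Phi_r .$$
The outer maximum is attained, since an infimum of linear functions is upper semicontinuous.

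**Step 2: Lower bound.** Fix $\Sigma\in\mathcal K_r$, and draw $g\sim N(0,\Sigma)$ independently of the design. Set $y_v=\Sigma_{vv}^{1/2}\operatorname{sign}(g_v)$, and set all other potential outcomes to zero. Then $y\in\mathcal Y_r$ always.

Condition on $z$ and on the random seed, and let $S=S(z)$. The estimator is now a function of $g_S$, and we may assume that it is square integrable. Define
$$\rho=\frac1n\big(\mathbf 1^\top g-\mathbb E[\mathbf 1^\top g\mid g_S]\big).$$
This is a centered Gaussian variable with variance $\Phi(\Sigma,S)$. It is independent of $g_S$, so $\mathbb E\rho\hat\tau=0$.

Regressing $\rho$ on $g_v$ gives $\mathbb E\rho y_v=\sqrt{2/\pi}\,\mathbb E\rho g_v$. Summing over $v$,
$$\mathbb E\rho(\tau-\hat\tau)=\sqrt{2/\pi}\;\mathbb E[\rho\,\mathbf 1^\top g/n]=\sqrt{2/\pi}\;\Phi(\Sigma,S).$$
By the Cauchy–Schwarz inequality, $\mathbb E(\hat\tau-\tau)^2\ge(2/\pi)\Phi(\Sigma,S)$. Averaging over the design proves (1), because the worst-case risk is at least the Bayes risk. Taking a maximizing $\Sigma$ gives $R_r\ge(2/\pi)\Phi_r$. $\square$

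### S.3.2 Proof of Theorem 2

**Step 1: Upper bounds.** Put $\Delta=(\kappa+1)^2-1$. By maximality of $\kappa$, Algorithm 1 discards at most $\kappa$ vertices. Each remaining vertex has degree at most $\Delta$, and its weight has mean one.

Since $(1+1/\Delta)^\Delta\le e$, each weight has variance at most $e(\Delta+1)$. Adjacent remaining vertices have covariance $-1$. Distinct non-adjacent ones with $j$ common remaining neighbors have covariance
$$(1+1/\Delta)^j-1\in[0,(e-1)j/\Delta].$$
For a fixed vertex, these numbers $j$ sum to at most $\Delta^2$. So the absolute row sums of the covariance matrix are at most $e(\Delta+1)+\Delta+(e-1)\Delta\le2e(\Delta+1)$.

The discarded vertices add a rank-one matrix of norm at most $\kappa$. Therefore $\psi(w)\le2e(\kappa+1)^2+\kappa\le23\kappa^2$, which gives the upper bound in (a).

For (b), note that $\kappa^2$ is at most the maximum degree of $H$. This is $2d+1$ for DIR and at most $d^2+1$ for GATE.

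**Step 2: Lower bound in (a).** Choose a set $U$ of $\kappa$ vertices of degree at least $\kappa^2$. For each $u\in U$, choose a set $N_u$ of exactly $\kappa^2$ of its neighbors in $H$. Let $\Sigma$ be the covariance of
$$g=\sqrt{\frac n{2\kappa}}\Big(\xi\mathbf 1_U+\frac1\kappa\sum_{u\in U}x_u\mathbf 1_{N_u}\Big).$$
Its trace is $n$, so $\Sigma\in\mathcal K_2$. For $w$ supported on an independent set $S$,
$$(w-\mathbf 1)^\top\Sigma(w-\mathbf 1)=\frac n{2\kappa}\Big[\{\mathbf 1_U^\top(w-\mathbf 1)\}^2+\frac1{\kappa^2}\sum_{u\in U}\{\mathbf 1_{N_u}^\top(w-\mathbf 1)\}^2\Big].$$
If $S$ misses $U$, the first term in the bracket equals $\kappa^2$. If $S$ contains some $u\in U$, then it misses $N_u$, and the term for $u$ contributes $\kappa^2$. Hence $\Phi_2\ge\kappa/(2n)$, and Theorem 1 applies.

**Step 3: Lower bound for GATE.** Take $g_{(i,k)}=(d+1)^{-1/2}\sum_{j\in N[i]}x_{j,k}$, whose covariance lies in $\mathcal K_\infty$. Under any assignment $z$, the $n$ variables $x_{j,1-z_j}$ enter no coordinate in $S(z)$. Each has coefficient $\sqrt{d+1}/n$ in $\mathbf 1^\top g/n$. Hence $\Phi_\infty\ge(d+1)/n$.

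**Step 4: Lower bounds for DIR and THR.** Use arm 0 for THR. For DIR, use arm 1 and put $\theta=1$. In both cases, the set $T$ of units observed in this arm induces a subgraph of maximum degree less than $\theta$. On this arm take
$$g=\frac1{\sqrt3}\Big(\xi\mathbf 1+x+\frac{Ax'}{\sqrt d}\Big),$$
and take $g=0$ on the other arm. The covariance lies in $\mathcal K_\infty$.

Let $s=|T|$, let $w\in\mathbb R^n$ be supported on $T$, and put $b=w-\mathbf 1$. The variance of $b^\top g$ is $Q/3$, where
$$Q=(\mathbf 1^\top b)^2+\|b\|^2+\|Ab\|^2/d .$$
Each $u\in T$ has at least $d-\theta\ge d/2$ neighbors outside $T$, and $b=-1$ on them. The submatrix of $A$ on $T$ has norm at most $\theta$. Hence $\|Ab\|\ge d\sqrt s/2-\theta\|b\|$. Using $2\theta^2\le d$,
$$d^2s/4\le2\|Ab\|^2+2\theta^2\|b\|^2\le2dQ .$$

**Situation 1:** If $s\ge n/(2\sqrt d)$, this gives $Q\ge ds/8\ge n\sqrt d/16$.

**Situation 2:** Otherwise $s\le n/2$ and $s+1\le3n/(2\sqrt d)$. Lemma S.2(i) gives $Q\ge n\sqrt d/6$.

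Thus $\Phi_\infty\ge\sqrt d/(48n)$, and Theorem 1 completes the proof. $\square$

### S.3.3 Proof of Theorem 3

Theorem 2(b) supplies the lower bounds in rows 1, 3 and 5, and the upper bounds in rows 2 and 4. We prove the other five bounds.

**Step 1: Rows 1 and 3.** Lines of non-square slope are independent in $N_q$ by definition.

In $P_q\square P_q$, two distinct points at distance at most two differ by $(a,0)$, by $(0,b)$, or by $(a,b)$ with $a$ and $b$ nonzero squares. The line through them is horizontal, vertical, or of square slope. So lines of non-square slope are independent in the square of this graph.

Run Algorithm 2 independently on each copy. By Lemmas S.4 and S.3(i), the dispersion is at most $3q$. Inequality (2) gives $R_2\le Cq/n$, which is the claimed order in both rows.

**Step 2: Row 5.** Run Algorithm 2 independently on the underlying copies of $N_q$. Give the weight of each point to all $Z=2(\theta+1)$ unit–arm pairs of its clique, and let these pairs form a block. The dispersion is at most $3Zq$.

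There are no edges between distinct selected cliques. Within a selected clique, we observe $(i,1)$ by treating the whole clique, and $(i,0)$ by treating $i$ alone. All unselected cliques stay untreated. Thus any choice of one pair per block is observable. Lemma S.3(ii) gives $R_2\le CZ^2q/n$, and $q\le C\sqrt d$.

**Step 3: Rows 2 and 4.** For copies of $K_{d+1}$, at most $n/(d+1)$ units are observed in arm 1. Lemma S.2(ii), with this arm as the only cell, gives $\Phi_\infty\ge(d+1)/(16n)$.

In row 4, each component has $b=(q+1)^2/4$ units and diameter two. Every assignment therefore leaves one arm of each component entirely unobserved. Take the component–arm pairs as cells. Lemma S.2(ii) gives $\Phi_\infty\ge(n/b)\,b^2/(2n^2)=b/(2n)$. Theorem 1 applies in both cases. $\square$

### S.3.4 Proof of Theorem 4

We verify the hypotheses of Lemma S.6 and then bound the sizes of the observable sets. Write $p=d/n$ and $\eta=C\sqrt{(\log n)/d}$. All statements about $G$ below hold with probability tending to one.

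**Step 1: Upper bound for DIR.** By Chernoff's inequality and Lemma S.1(i), all degrees lie in $[(1-\eta)d,(1+\eta)d]$, and $\|A-pJ\|\le\eta d$. Take $F=G$, $D=d$ and $\delta=\eta+d/n$.

Since $d\ge(\log n)^6$, we have $\eta\le Cd^{-5/12}\le C(\log n)^{-5/2}$. Also $d/n\le n^{-\varepsilon_0}$. Hence $\delta\le(\log n)^{-2}$ for large $n$, and $\log(1/\delta)\ge c\log d$ with $c$ depending on $\varepsilon_0$. Lemma S.6 and (2) give $R_2\le Cd/(n\log d)$.

**Step 2: Upper bound for GATE.** Take $F=G^2$ and $D=d^2$. The degree and norm bounds of Step 1 give
$$\|A^2-(D/n)J\|\le3\eta D,\qquad\|A\|\le2d .$$

Fix a unit $v$ and condition on its $d_v$ neighbors. The other $n-1-d_v$ units are adjacent to at least one of these neighbors independently, each with probability $1-(1-p)^{d_v}\ge pd_v(1-pd_v)$. By Chernoff's inequality and a union bound, every degree of $F$ is at least $(1-C\eta-CD/n)D$.

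The row sums of $A+A^2$ are at most $(1+C\eta)D$. The matrix $A+A^2-A_F$ is symmetric and entrywise nonnegative. Its norm is therefore at most its largest row sum, which is at most $C(\eta+D/n)D$. It follows that $F$ has maximum degree at most $2D$, and
$$\|A_F-(D/n)J\|\le\delta D\quad\text{with }\delta=C(\eta+D/n).$$
Under (C2), $D/n\le n^{-2\varepsilon_0}$. As in Step 1, Lemma S.6 and (2) give $R_2\le Cd^2/(n\log d)$.

**Step 3: Lower bounds.** Suppose that every assignment observes fewer than $s\le n/2$ units in at least one arm. Lemma S.2(ii), with the two arms as cells, gives $\Phi_\infty\ge1/(8s)$. It remains to find such an $s$.

For DIR, the units observed in arm 1 are independent in $G$. Let $s=\lceil5n(\log d)/d\rceil$. The expected number of independent sets of size $s$ is at most
$$(en/s)^se^{-ps(s-1)/2}\le d^{-s}\to0 .$$

For GATE, the units observed in the two arms form disjoint sets with no common neighbor. Let $s=\lceil40n(\log d)/d^2\rceil$, so that $ps\le1$ and $2s\le n/2$ for large $n$. Fix two disjoint sets of size $s$. The remaining units have a neighbor in both sets independently, each with probability at least $(ps/2)^2$. The expected number of such pairs of sets with no common neighbor is thus at most
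$$(en/s)^{2s}e^{-np^2s^2/8}\le d^{4s}d^{-5s}\to0 .$$
Theorem 1 gives both lower bounds. $\square$

### S.3.5 Proof of Theorem 5

Let $\Gamma$ be a graph on $[m]$, with $m$ large. Deciding whether $\Gamma$ is 3-colorable is NP-complete. Step 1 builds a random network from $\Gamma$. Steps 2 and 3 show that its minimax risk is large if $\Gamma$ is not 3-colorable, and Step 4 shows that it is small otherwise. Step 5 compares the two bounds.

**Step 1: Construction.** Find a prime $q$ between $m^{\lceil5/\varepsilon\rceil}$ and twice that number. The projective plane over $\mathbb F_q$ has $L=q^2+q+1$ points and $L$ lines. Split the points into $m$ groups of nearly equal size, and let $j(u)\in[m]$ be the group of the point $u$.

For each incident pair $u\in\ell$, independently draw the *type of $u$ on $\ell$*. With probability $1/2$ it is *void*. Otherwise it is $(j(u),\gamma,k)$, with a uniform color $\gamma\in[3]$ and a uniform bit $k\in\{0,1\}$.

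Two types *clash* in any of the following cases:

- at least one of them is void;
- they have the same group and different colors;
- their groups are adjacent in $\Gamma$ and they have the same color.

Two distinct points *clash* if their types on the line through them clash.

*The network for DIR* has the points as units, and two points are adjacent when they clash.

*The network for GATE* is bipartite. Let $\mathcal P$ be the set of unordered pairs of distinct clashing types. The units are the points, together with a *helper* $(\ell,P)$ for each line $\ell$ and each $P\in\mathcal P$. This helper is adjacent to the points of $\ell$ whose type on $\ell$ belongs to $P$. Two properties follow.

- **(A)** Points that clash have a common neighbor. This includes two void points, since void forms a pair in $\mathcal P$ with every other type.
- **(B)** Points whose types on their line are distinct and do not clash have no common neighbor.

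Both networks can be built in time polynomial in $m$, and both satisfy $q^2\le L\le n\le Cm^2L$.

**Step 2: Large compatible sets yield a coloring.** Call two disjoint sets of points $T,T'$ *compatible* if no point of $T$ clashes with a point of $T'$. Let $h=\lceil3\log_2L\rceil$. With probability $1-o(1)$, neither of the following exists.

- **(P1)** Compatible sets $T,T'$ of size $h$, with $T'$ contained in a line that misses $T$.
- **(P2)** Compatible sets $T,T'$ of size $h^2$, with at most $h$ points of $T'$ on any line.

Indeed, in both cases each $u\in T$ lies on at least $h$ distinct lines that meet $T'$. Compatibility requires the type of $u$ on each of these lines to be non-void. So a fixed pair of sets of size $s\in\{h,h^2\}$ is compatible with probability at most $2^{-hs}\le L^{-3s}$. There are at most $L^{2s}$ such pairs, and a union bound applies.

Assume that neither configuration exists. Suppose that $T_0,T_1$ are compatible and that each has at least $h^2$ points in every group.

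Since (P2) does not occur, some line $\ell$ contains more than $h$ points of $T_0$. Since (P1) does not occur, $T_1$ has fewer than $h$ points off $\ell$. Then $T_1$ has at least $h$ points on $\ell$, and for the same reason $T_0$ has fewer than $h$ points off $\ell$.

Every group $j$ therefore contains points $u_j\in T_0\cap\ell$ and $v_j\in T_1\cap\ell$. These do not clash, so they have a common color $\chi(j)$ on $\ell$. For an edge $jj'$ of $\Gamma$, the points $u_j$ and $v_{j'}$ do not clash, so $\chi(j)\ne\chi(j')$. Hence $\Gamma$ is 3-colorable.

**Step 3: The risk when $\Gamma$ is not 3-colorable.** Take as cells the sets $\{(u,k):j(u)=j\}$, for both arms in the case of GATE and for arm 1 in the case of DIR. Call an assignment *deficient* if it reveals fewer than $2h^2$ elements of some cell.

Each cell has at least $L/(2m)\ge4h^2$ elements, and $n\le Cm^2L$. By Lemma S.2(ii) and (1), every design and estimator satisfy
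$$\sup_{y\in\mathcal Y_\infty}\mathbb E(\hat\tau-\tau)^2\ge\beta_1\,\mathbb P(z\text{ is deficient}),\qquad\beta_1=\frac{c}{m^6\log^2q}.\tag{3}$$
This inequality holds whether or not $\Gamma$ is 3-colorable.

An assignment that is not deficient yields sets $T_0,T_1$ as in Step 2. For GATE, take the points observed in the two arms. They are disjoint, and they are compatible by (A). For DIR, the points observed in arm 1 are pairwise non-adjacent, and we split them evenly within each group.

So if $\Gamma$ is not 3-colorable, then with probability $1-o(1)$ every assignment is deficient, and $R_\infty\ge\beta_1$.

**Step 4: The risk when $\Gamma$ has a proper 3-coloring $\chi$.** For $k\in\{0,1\}$ and $P\in\mathcal P$, define matrices on the incident pairs $u\in\ell$ by
$$B^k_{u\ell}=12\cdot1\{u\text{ has type }(j(u),\chi(j(u)),k)\text{ on }\ell\},$$
$$B^P_{\ell u}=\frac{1\{\text{the type of }u\text{ on }\ell\text{ is not in }P\}}{\mathbb P(\text{the type of }u\text{ on }\ell\text{ is not in }P)},$$
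with zero entries elsewhere. The denominator is at least $5/12$. Each of these $O(m^2)$ matrices satisfies the hypotheses of Lemma S.5. With probability $1-o(1)$, its conclusion holds for all of them. Fix such an outcome of the types.

**Situation 1 (DIR).** The support of each column of $B^0$ is independent in the network, because $\chi$ is proper. Lemma S.5 and (2) give $R_2\le C(\log q)/q$.

**Situation 2 (GATE).** Draw a uniform line $\ell^*$ and an independent uniform point $u^*$. Weight the points in arm $k$ using column $\ell^*$ of $B^k$, normalized as in Lemma S.5. In each arm, weight the helpers $(\cdot,P)$ using column $u^*$ of $B^P$.

The resulting $w\in\mathbb R^V$ is a concatenation of $Z=2+2|\mathcal P|$ vectors of length $L$. Thus $2n=ZL$, and $\psi(w)\le CZq\log q$ by Lemma S.3(i).

The event $u^*\in\ell^*$ has probability at most $1/q$. Outside it, form one block for each line $\ell$ through $u^*$. The block consists of both arms of the point $\ell\cap\ell^*$ and both arms of all helpers on $\ell$. These blocks are disjoint, have size $Z$, and cover the support of $w$.

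We check that two elements of the support in different blocks never conflict. Elements in the same arm never do, so suppose that their arms differ.

- If both are points, their types on $\ell^*$ have different bits and follow the proper coloring. By (B) they have no common neighbor. They are not adjacent, since the network is bipartite.
- If both are helpers, their lines meet only in $u^*$, and neither is adjacent to $u^*$. So they have no common neighbor, and they are not adjacent.
- A point and a helper have no common neighbor, since the network is bipartite. They can be adjacent only if the point lies on the helper's line, and then they are in the same block.

Lemma S.3(ii) now gives $R_2\le CZ^2q(\log q)/n+4/q$, where $n=ZL/2$ and $Z\le Cm^2$.

In both situations,
$$R_2\le\beta_0=\frac{Cm^2\log q}{q}.\tag{4}$$

**Step 5: Conclusion.** We have $n^{1/2-\varepsilon}\le Cmq^{1-2\varepsilon}$ and $q^{2\varepsilon}\ge m^{10}$. Therefore
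$$\frac{n^{1/2-\varepsilon}\beta_0}{\beta_1}\le\frac{Cm^9\log^3q}{q^{2\varepsilon}}\to0 .\tag{5}$$

Suppose that an algorithm performs task (a). If $\Gamma$ is 3-colorable, a correct output is less than $\beta_1$, by (4) and (5). Otherwise a correct output is at least $\beta_1$, by Step 3.

Suppose instead that an algorithm performs task (b). Draw one assignment and test, in polynomial time, whether it is deficient. If $\Gamma$ is 3-colorable, it is deficient with probability $o(1)$, by (3), (4) and (5). Otherwise it is always deficient.

The construction fails with probability $o(1)$. Either algorithm therefore decides 3-colorability in randomized polynomial time with bounded error, which contradicts (C3). $\square$

## S.4 Proof of Auxiliary Lemmas

### S.4.1 Proof of Lemma S.2

Let $T$ be the exceptional set. Then $|U|-s=\sum_{v\in T}b_v-\mathbf 1^\top b$ is a sum of $s+1$ terms, and the Cauchy–Schwarz inequality gives (i).

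For (ii), take $g_v=(\xi_j+x_v)/\sqrt2$ for $v\in U_j$, and $g_v=0$ outside the cells. With $b=w-\mathbf 1$,
$$b^\top\Sigma b=\frac12\sum_j\{(\mathbf 1^\top b_{U_j})^2+\|b_{U_j}\|^2\}.$$
Apply (i) to each cell. $\square$

### S.4.2 Proof of Lemma S.3

For (i), write $(w-\mathbf 1)^\top y$ as a sum of $Z$ terms and apply the Cauchy–Schwarz inequality. In the independent, mean-one case the cross terms vanish.

For (ii), report $\hat\tau=0$ on the exceptional event. This costs at most $4\varphi$, because $|\tau|\le2$.

Otherwise, independently in each block, keep at most one element, in such a way that each element is kept with probability exactly $1/Z$. Put $W_v=Zw_v$ for kept elements and $W_v=0$ for the others. The support of $W$ is observable, and we report $W^\top y/n$.

Given $w$ and the blocks, $W^\top y$ has mean $w^\top y$ and variance at most $Z\sum_vw_v^2y_v^2$. Also $\mathbb Ew_v^2\le2\psi(w)+2$. The contribution to the risk is therefore at most
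$$n^{-2}\big[\psi(w)+Z\{2\psi(w)+2\}\big]\|y\|^2\le6Z\{\psi(w)+1\}/n.\qquad\square$$

### S.4.3 Proof of Lemma S.4

For a slope $s$, let $\Pi_s$ be the orthogonal projection onto functions that are constant along lines of slope $s$. Given the slope, $\mathbb Ew=\mathbf 1$ and $\mathbb Eww^\top=q^2\Pi_s$. There are $(q-1)/2$ non-square slopes, so
$$\mathbb E(w-\mathbf 1)(w-\mathbf 1)^\top=\frac{2q^2}{q-1}\sum_s\Big(\Pi_s-\frac J{q^2}\Big).$$
Lines of different slopes meet in exactly one point, so $\Pi_s\Pi_{s'}=J/q^2$ for $s\ne s'$. The summands are therefore mutually orthogonal projections. The norm is $2q^2/(q-1)\le3q$. $\square$

### S.4.4 Proof of Lemma S.5

Each row sum has mean $q+1$ and consists of $q+1$ bounded independent terms. Each entry on an incident pair has variance at most $12$. By Hoeffding's inequality and Lemma S.1(i), with probability at least $1-q^{-3}$,
$$\min_ub_u\ge q/2,\qquad\|B-M\|\le C\sqrt{q\log q}.$$

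Fix such a $B$. Clearly $\mathbb Ew=\mathbf 1$. Given $y$, put $f_u=Ly_u/b_u$, so that $w^\top y=(B^\top f)_\ell$. Let $\bar f$ be the average of the entries of $f$.

We have $M^\top\mathbf 1=(q+1)\mathbf 1$ and $MM^\top=qI+J$. Hence $\|M^\top f-(q+1)\bar f\mathbf 1\|\le\sqrt q\,\|f\|$. It follows that
$$\operatorname{Var}(w^\top y)\le\frac1L\|B^\top f-(q+1)\bar f\mathbf 1\|^2\le\frac{Cq\log q}{L}\cdot\frac{4L^2}{q^2}\|y\|^2\le Cq\log q\,\|y\|^2.\qquad\square$$

### S.4.5 Proof of Lemma S.6

Let $a^j$ be the weight vector after round $j$, held fixed once the algorithm stops. The update rule makes $(a^j)$ a nonnegative martingale with $a^0=\mathbf 1$.

**Step 1: Variation of the martingale.** In a round in which a draw is made, $(A_F\mu)_v\le6D/n\le1/2$ for all $v$. Each weight thus grows by a factor of at most $1+12D/n$. By the choice of $K$, all weights stay below $\Lambda=\delta^{-1/5}$, and $\max_u\mu_u\le2\Lambda/n$.

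Fix $y\in\mathbb R^n$, and put $f_v=y_va_v^{j-1}/\{1-(A_F\mu)_v\}$. Then $\|f\|\le2\Lambda\|y\|$, and
$$y^\top(a^j-a^{j-1})=\mu^\top A_Ff-(A_Ff)_{u_j}.$$
Subtracting a constant vector from $A_Ff$ does not change the conditional variance of this increment. That variance is therefore at most
$$\frac{2\Lambda}n\|\{A_F-(D/n)J\}f\|^2\le\frac{8\Lambda^3\delta^2D^2}{n}\|y\|^2 .$$
Sum over the $K$ rounds and use $\delta^{2/5}\log(1/\delta)\le1$. This gives
$$\sum_{j\le K}\operatorname{Var}(y^\top a^j\mid\text{earlier rounds})\le\delta D\|y\|^2.\tag{6}$$

**Step 2: Probability of stopping early.** Take $y=\mathbf 1$ in (6). By Doob's maximal inequality, $\mathbf 1^\top a^j$ ever falls below $n/2$ with probability at most $4\delta D/n$.

Next let $y$ be row $v$ of $A_F$. The martingale $(A_Fa^j)_v$ starts at no more than $2D$. Its increments are at most $36D^2/n\le36\delta D$, and by (6) its conditional variances sum to at most $2\delta D^2$. By Lemma S.1(ii), it ever exceeds $3D$ with probability at most $e^{-1/(28\delta)}$.

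We have $1/\delta\ge(\log n)^2$ and $\delta D/n\ge n^{-2}$. A union bound over $v$ shows that, for large $n$, the algorithm stops early with probability at most $5\delta D/n$.

**Step 3: Dispersion.** Let $\|y\|^2=n$ and $\bar y=\mathbf 1^\top y/n$, so that $|\bar y|\le1$. Let $I_j$ indicate that draw $j$ is made, and let $\mu^j$ be its distribution. Both are determined by the earlier rounds. Then
$$\frac{(w-\mathbf 1)^\top y}{n}=\frac1K\sum_jI_j(y_{u_j}-y^\top\mu^j)+\frac1K\sum_jI_j(y^\top\mu^j-\bar y)-\frac{\bar y}K\sum_j(1-I_j).$$

The first sum consists of martingale differences. Since $I_j\mu^j\le2a^{j-1}/n$ entrywise and $\mathbb Ea^{j-1}=\mathbf 1$, each has second moment at most $2$. The first term thus has second moment at most $2/K$.

For the second term, put $y^\circ=y-\bar y\mathbf 1$. Then $I_j|y^\top\mu^j-\bar y|\le2|y^{\circ\top}a^{j-1}|/n$, and $y^{\circ\top}a^0=0$. By (6) and convexity, the second term has second moment at most $4\delta D/n$.

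By Step 2, the third term has second moment at most $5\delta D/n$.

Finally, $n/D\ge1/\delta$ implies $K\ge n\log(1/\delta)/(120D)$ for large $n$. Combining the three bounds,
$$\psi(w)\le3n\Big(\frac2K+\frac{9\delta D}n\Big)\le\frac{CD}{\log(1/\delta)}.\qquad\square$$
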